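\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\f}{\mathbf f}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{Maximum entropy is Bayesian when it can yield knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who updates a prior by maximum entropy, given the expected values of finitely many features, obtains a Gibbs distribution. We ask when there is a sampling model under which this update is exactly the Bayesian posterior. Friedman and Shimony showed in 1971 that there may be none. We answer the question for all tame features, a class that contains arbitrary features on a finite set, polynomial features on Euclidean space and real-analytic features on a cube. A model that uses all the features exists if and only if they permit full knowledge acquisition, which happens when every feature vector is an extreme point of the closed convex hull of all of them. When this condition fails, we determine exactly which updates can still be Bayesian. For continuous features on a compact set, the criterion remains valid for two features and is false for three, even if they are infinitely differentiable. In that example the agent can acquire knowledge of every world, but cannot fully learn a certain proposition of positive prior probability.
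\end{abstract}

\section{Introduction}

\subsection{Knowledge and the justification of Gibbs beliefs}

In the theory of learning and knowledge acquisition (KA) of H\"ossjer, D\'iaz-Pach\'on and Rao \cite{HDR}, beliefs are probability distributions on a set $\X$ of possible worlds. An agent fully learns a true proposition by giving it probability one. The agent acquires full knowledge by giving probability one to the true world $x_0$.

D\'iaz-Pach\'on, Gallegos, H\"ossjer and Rao \cite{DGHR} apply this theory to agents who see the world through features $\f=(f_1,\dots,f_n)$. Data supply a vector $\hat\mu$. Among the distributions with expected features $\hat\mu$, the agent adopts the one closest to the prior $\PP_0$ in Kullback--Leibler divergence. This is the maximum entropy rule of Jaynes \cite{Jaynes}, and it leads to a Gibbs distribution
\begin{equation}\label{Gibbs}
\PP_{\hat\mu}(\D x)=\Q_\la(\D x)=\frac{e^{\la\cdot\f(x)}}{Z_\la}\,\PP_0(\D x),
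\end{equation}
where the multiplier $\la$ is determined by $\hat\mu$. They show by examples that some sets of features allow full KA and others do not.

They call \eqref{Gibbs} a quasi-posterior, since it does not come from a sampling model, and in their Section 6.2.5 they propose combining features with a true likelihood. The distinction matters if knowledge is justified belief, because only a true posterior gives the probability of a proposition given the evidence. In this article we determine when the two approaches can give the same beliefs. The answer is expressed by their own notion of knowledge.

\begin{claim}\label{Claim}
For tame features, maximum entropy updating can be exactly Bayesian if and only if the features permit full knowledge acquisition.
\end{claim}

\subsection{Maximum entropy and conditioning}

Friedman and Shimony \cite{FS} considered one feature on a finite set, with the prior mean among its values. They showed that if conditioning on a reported mean always agrees with maximum entropy, then the report equals the prior mean almost surely. Their result and its extensions are standard objections to the maximum entropy rule; see Seidenfeld \cite{Seidenfeld} and Uffink \cite{Uffink}. Gr\"unwald and Halpern \cite{GH} reach a related negative conclusion when different observations impose different constraints.

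Several positive results answer other questions. Conditioning is a special case of maximum entropy on a larger space \cite{GC}. Maximum entropy arises as a limit of conditioning on the average of many exchangeable variables \cite{VCC,Csiszar,PM}. A single new belief can be obtained by conditioning if and only if its density with respect to the prior is bounded \cite{DZ}, but this places no restriction on the beliefs that the other outcomes of the experiment would produce.

The familiar cases of exact agreement at every outcome rely on special structure. The features may include the natural parameter and the cumulant function of an exponential family, as in conjugate analysis \cite{DY}. They may be indicators of a partition, as in Jeffrey conditioning \cite{DZ}. They may have constant Euclidean norm and be observed in Gaussian noise, as in stochastic localization on a sphere or a discrete cube \cite{Eldan,EM}. We know of no earlier general criterion.

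\subsection{The novelties of this article}

Our results are as follows.
\begin{description}[nosep]
\item[(i)] We describe all Gibbs updates that can occur in a sampling model whose posteriors are Gibbs distributions. For tame features, one model realizes all of them, for all priors at once (Theorem \ref{Main}). This proves Claim \ref{Claim}, and it shows that the convexity argument of Friedman and Shimony is the only obstruction for bounded tame features.
\item[(ii)] For continuous features on a compact set, a model of this kind that identifies the features exists if and only if Gibbs beliefs can learn every discernible proposition under every prior (Theorem \ref{Dual}).
\item[(iii)] Without tameness, Claim \ref{Claim} holds for at most two continuous features on a compact set (Theorem \ref{Plane}). It fails for three smooth ones (Theorem \ref{Counter}).
\end{description}

The proof of (i) writes the constant function as a positive mixture of exponentials on the extreme points of a convex set. It adapts several known tools. We compare exponentials with Macbeath regions, which underlie the cap coverings of \cite{ELR,BL}. Our doubling condition plays the part of finite type in \cite{BNW} and of the doubling and engulfing properties in \cite{CG}. The final approximation scheme follows the pattern used for inner functions \cite{Aleksandrov,Low} and for sums of Poisson kernels \cite{HL}. Here the convex set may be unbounded and singular, and its extreme points need not be exposed or form a closed set.

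\subsection{Organization of article}

Section \ref{S2} defines exact experiments and gives a geometric form of full KA. Section \ref{S3} states the main theorem, with examples and the two geometric results behind it. Section \ref{S4} treats features that are only continuous, and Section \ref{S5} is a discussion. All proofs are in the Supplement that follows the main text.

\section{Exact experiments and knowledge}\label{S2}

Let $\X$ be a Polish space and let $\f:\X\to\R^n$ be Borel, with $1,f_1,\dots,f_n$ linearly independent. Write $Y=\f(\X)$, and let $K$ be the closed convex hull of $Y$. Then $K$ has nonempty interior. We put $\mu(\Q)=\E_\Q\f(X)$, and we write
\[
\hat\rho(y)=\int e^{\la\cdot y}\rho(\D\la)
\]
for the Laplace transform of a positive measure $\rho$ on $\R^n$.

\subsection{Exact experiments}

An experiment is a jointly measurable family of probability densities $L(\delta\mid x)$, $x\in\X$, with respect to a $\sigma$-finite measure $\D\delta$ on a data space $\Delta$.

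\begin{definition}
An experiment is \textbf{exact} for $\f$ if there are measurable functions $H:\Delta\to[0,\infty)$ and $\la:\Delta\to\R^n$ such that, for every $x$,
\begin{equation}\label{Exact}
L(\delta\mid x)=H(\delta)\,e^{\la(\delta)\cdot\f(x)}\quad\text{for almost all }\delta.
\end{equation}
Its \textbf{multiplier measure} $\rho$ is the image of $H(\delta)\D\delta$ under $\la$. Its \textbf{range} is the support of $\rho$.
\end{definition}

In an exact experiment, Bayes' theorem gives the posterior $\Q_{\la(\delta)}$ for every prior. In world $x$ the multiplier has law $e^{\la\cdot\f(x)}\rho(\D\la)$, so the range is the set of updates that the experiment can produce. The experiment is uninformative if its range is $\{0\}$. The next proposition shows that \eqref{Exact} is forced even if agreement with Bayes' theorem is required for just one prior.

\begin{proposition}\label{Reduce}\
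\begin{enumerate}[nosep,label=\roman*.]
\item Suppose that $\f$ is continuous, that $x\mapsto L(\cdot\mid x)$ is continuous in $L^1$, and that $\PP_0$ has full support. If the posterior under $\PP_0$ is almost surely $\Q_{\la(\delta)}$ for a measurable $\la$, then the experiment is exact.
\item A measure $\rho$ is the multiplier measure of an exact experiment if and only if
\begin{equation}\label{One}
\hat\rho(y)=1\quad\text{for all }y\in Y.
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Features that permit knowledge acquisition}

In \cite[Proposition 3.1]{DGHR}, the estimated features converge to $\f(x_0)$, and full KA means that the beliefs then converge to the point mass at $x_0$. We use a version of this property that does not depend on the prior. It also allows for worlds that the features do not discern.

\begin{definition}
The features \textbf{permit full KA} if, for every $x_0\in\X$ and every sequence of distributions $\Q_k$ with $\mu(\Q_k)\to\f(x_0)$, we have $\E_{\Q_k}|\f(X)-\f(x_0)|\to0$.
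\end{definition}

If $\X$ is compact and $\f$ is continuous and injective, the conclusion says that $\Q_k$ converges weakly to the point mass at $x_0$.

For a linear subspace $V\subset\R^n$, let $\f_V$ be the orthogonal projection of $\f$ onto $V$, and let $K_V$ be the closed convex hull of $\f_V(\X)$. Call $V$ \textbf{extremal} if every $\f_V(x)$ is an extreme point of $K_V$. Part i below is a form of a standard fact on strong convergence at extreme points \cite{Visintin}.

\begin{proposition}\label{KA}\
\begin{enumerate}[nosep,label=\roman*.]
\item The features permit full KA if and only if every point of $Y$ is an extreme point of $K$.
\item There is a largest extremal subspace, denoted by $V_\f$.
\end{enumerate}
\end{proposition}

One can find $V_\f$ in at most $n$ steps. Start with $V=\R^n$. Whenever some $\f_V(x)$ is the midpoint of a segment in $K_V$, replace $V$ by the orthogonal complement in $V$ of the direction of that segment.

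\section{Gibbs posteriors that are Bayesian}\label{S3}

\subsection{The main theorem}

We call the features \textbf{tame} if $Y$ is definable in a polynomially bounded o-minimal structure on the real field \cite{vdDM}. This covers:
\begin{itemize}[nosep]
\item all features that take finitely many values;
\item polynomial, rational and other semialgebraic features on a semialgebraic set, such as $\R^r$;
\item real-analytic features on a closed cube or on a compact analytic manifold.
\end{itemize}
Let $\C_\f$ be the closure of the convex cone
\[
\Big\{\la\in V_\f:\ \sup_{x\in\X}\la\cdot\f(x)<\infty\Big\}.
\]
For bounded features, $\C_\f=V_\f$.

\begin{theorem}\label{Main}\
\begin{enumerate}[nosep,label=\roman*.]
\item For any features, the range of an exact experiment spans an extremal subspace and is contained in $\C_\f$.
\item For tame features, there is an exact experiment with range $\C_\f$. Its multiplier measure can be chosen equivalent to the Lebesgue measure of $V_\f$ restricted to $\C_\f$.
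\end{enumerate}
In particular, tame features have an exact experiment whose range spans $\R^n$ if and only if they permit full KA.
\end{theorem}

Part i extends the argument of \cite{FS} to several features. Part ii is the converse, and it is the main result of this article.

\begin{example}[One feature]
If a single feature takes at least three values, then $V_\f=\{0\}$ and every exact experiment is uninformative. This contains the case treated in \cite{FS}, as well as Jaynes's die with a prescribed mean. If the feature takes two values, then $V_\f=\R$.\qed
\end{example}

\begin{example}[Coordinatewise features]
Let $\X$ be a cube. With one linear feature per coordinate, as in \cite[Example 3]{DGHR}, we have $V_\f=\{0\}$. Thus no informative experiment has these quasi-posteriors as its posteriors. With a linear and a quadratic feature per coordinate, as in \cite[Example 4]{DGHR}, we have $V_\f=\R^n$. For $\f=(x_1,x_1^2,x_2)$, the updates that can be Bayesian are those with $\la_3=0$.\qed
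\end{example}

\begin{example}[A convex feature]\label{ExConvex}
Let $\f(x)=(x,\Phi(x))$, where $\Phi$ is a strictly convex polynomial on $\R^r$ or a strictly convex analytic function on a cube. Then $V_\f=\R^{r+1}$. For instance, there is a density $\varrho$, positive on the lower half-plane, such that
\[
\int_{\la_2<0}e^{\la_1x+\la_2x^4}\varrho(\la)\,\D\la=1\quad\text{for all }x\in\R.
\]
For the features $(x,x^2)$, Gaussian noise gives an exact experiment with constant $\la_2<0$. For $(x,x^4)$ this is impossible, because $e^{-\la_2x^4}$ would be a nonconstant moment generating function with zero mean and variance.\qed
\end{example}

\begin{example}[Convex surfaces]
Let $\X$ be the real-analytic boundary of a convex body, and let $\f(x)=x$. Such a boundary contains no segment. By Theorem \ref{Main} and \eqref{One}, it is a level set of the Laplace transform of a positive density.\qed
\end{example}

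\subsection{Reported features and repeated observations}

The data of Theorem \ref{Main} can be presented as a vector of expected features, which is how the agent of \cite{DGHR} receives them. In the next statement the true world $X_0$ is drawn from the prior.

\begin{corollary}\label{Cor}
Let $\f$ be tame and bounded, and suppose that it permits full KA. There are an exact experiment and a constant $C$, neither depending on the prior, with the following properties.
\begin{enumerate}[nosep,label=\roman*.]
\item Suppose that no closed convex proper subset of $K$ contains $\f(X_0)$ almost surely. Then the observation can be recoded one-to-one as a vector $\hat\mu$, whose law is equivalent to Lebesgue measure on $K$, so that the law of $X_0$ given $\hat\mu$ is the maximum entropy distribution $\PP_{\hat\mu}$.
\item For every prior, the posterior $\PP_N$ after $N$ independent observations is a Gibbs distribution, and
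\[
\E\int|\f(x)-\f(X_0)|^2\,\PP_N(\D x)\le\frac CN .
\]
\end{enumerate}
\end{corollary}

Since $\PP_N$ is a true posterior, its credible sets have exact coverage on average over the prior, for every $N$. Also, $\PP_0=\E\,\PP_N$. Hence every prior is a mixture of its own exponential tilts in which the average variance of $\f$ is as small as we please. Unlike the decomposition in \cite{Eldan}, this one needs no quadratic term in the exponent.

\subsection{Sums of exponentials on extreme points}\label{S33}

In this subsection, $K\subset\R^n$ is any closed convex set with nonempty interior. A translation only multiplies each exponential by a constant, so we assume that $0$ is an interior point. Let $p(y)=\inf\{t>0:y\in tK\}$. For $z\in\partial K$, put
\begin{equation}\label{h}
h_z(v)=\max\{p(z+v),\,p(z-v)\}-1.
\end{equation}
This function is convex, even and nonnegative, with a Lipschitz constant independent of $z$. It measures how much $K$ must be dilated to contain the segment $[z-v,z+v]$. The point $z$ is extreme if and only if $h_z$ vanishes only at $0$.

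\begin{definition}
An extreme point $z$ is \textbf{regular} if there is a constant $C$ such that $h_z(2v)\le Ch_z(v)$ for all $v\in\R^n$.
\end{definition}

The constant may depend on the point. Part ii of Theorem \ref{Main} follows from the next two results, and it holds whenever the points $\f_V(x)$ are regular in $K_V$ for $V=V_\f$.

\begin{theorem}\label{Sums}
Let $r$ be a continuous function on $K$ with positive infimum. There is a countable sum $\sum_ic_ie^{\la_i\cdot y}$, with $c_i\ge0$, that is at most $r(y)$ on $K$ and equals $r(y)$ at every regular extreme point.
\end{theorem}

\begin{theorem}\label{Regular}
If $K$ is definable in a polynomially bounded o-minimal structure, then all its extreme points are regular.
\end{theorem}

\section{Learning and knowledge for continuous features}\label{S4}

In this section $\X$ is compact and $\f$ is continuous. As in \cite{DGHR}, a proposition is identified with the set $\T$ of worlds where it is true, and the agent's discernment is the $\sigma$-field $\sigma(\f)$.

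\subsection{Exact experiments and full learning}

Theorem 4.3 of \cite{DGHR} obtains nearly full learning from quadratic features when the true world is an interior point of $\T$. If we ask for this property for all measurable propositions of positive prior probability, we obtain a criterion for exact experiments that needs no tameness.

\begin{theorem}\label{Dual}
The following are equivalent.
\begin{enumerate}[nosep,label=(\alph*)]
\item There is an exact experiment in which worlds with different features give different laws to the data.
\item There is an exact experiment whose multiplier measure is equivalent to Lebesgue measure on $\R^n$.
\item For every prior $\PP_0$ and every $\T\in\sigma(\f)$ with $\PP_0(\T)>0$, we have $\sup_\la\Q_\la(\T)=1$.
\item Every strictly positive continuous function on $Y$ is a uniformly convergent sum $\sum_ic_ie^{\la_i\cdot y}$ with $c_i\ge0$.
\end{enumerate}
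\end{theorem}

By Theorem \ref{Main}, these conditions imply that the features permit full KA, and the converse holds for tame features. The converse also holds when there are few features.

\begin{theorem}\label{Plane}
If $n\le2$ and the features permit full KA, then (a)--(d) hold.
\end{theorem}

\subsection{Knowledge does not always entail learning}

The next result shows that Theorem \ref{Plane} stops at two features. It also shows that ``analytic'' cannot be replaced by ``smooth'' in Example \ref{ExConvex}.

\begin{theorem}\label{Counter}
There is a strictly convex function $\Phi\in C^\infty(\R^2)$ such that the features $\f(x)=(x_1,x_2,\Phi(x))$ on $\X=[-2,2]^2$ have the following properties.
\begin{enumerate}[nosep,label=\roman*.]
\item They are injective and permit full KA.
\item There is a compact set $\T$ such that, for every $\eps>0$, some prior with full support satisfies $\PP_0(\T)>0$ and $\Q_\la(\T)\le\eps$ for all $\la\in\R^3$.
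\item Every exact experiment is uninformative.
\end{enumerate}
\end{theorem}

Thus the agent's beliefs converge to the true world, whichever it is, as the estimated features improve. Yet if that world lies in $\T$, no data can raise the belief in $\T$ above $\eps$. A Bayesian with the same prior and independent observations from an identifiable model would learn $\T$ almost surely.

In the construction, $\T$ is a Cantor set. At each scale the graph of $\Phi$ is almost a cone near $\T$, and the points of $\T$ are midpoints of many segments with a common endpoint. A tilt that singles out a few of these segments must put substantial weight on their endpoints, which lie outside $\T$. The scales are arranged so that every tilt is caught at one of them.

\section{Discussion}\label{S5}

\subsection{Summary}

For tame features, two limitations noted in \cite{DGHR} turn out to be the same. The features fail to permit full KA exactly when no experiment that uses all of them has the Gibbs distributions as its posteriors. The subspace $V_\f$ records which combinations of features remain available to a Bayesian. For general continuous features, the existence of such an experiment is equivalent to the ability to learn every discernible proposition. With three features, this is strictly stronger than full KA.

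\subsection{Extensions}

\subsubsection{Prescribed data}

Theorem \ref{Main} decides whether some sampling model makes the maximum entropy rule exact. It does not say that the rule is exact when applied to sample averages from a given model. It would be useful to know how much information is lost when given data are processed so as to approximate an exact experiment.

\subsubsection{Asymptotics at a fixed world}

Section 6.2.2 of \cite{DGHR} conjectures contraction and coverage at each fixed true world when full KA is possible. Corollary \ref{Cor} gives both properties on average over the prior, for the experiment constructed here. It does not settle the pointwise conjecture. A Bernstein--von Mises theorem would call for bounds on the tails of $\rho$, which our construction does not provide.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplement: proofs}\end{center}

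\section{Proofs of results from Section \ref{S2}}

\begin{proof}[Proof of Proposition \ref{Reduce}]
i. Let $L(\delta)$ be the marginal density of the data. Put $H(\delta)=L(\delta)/Z_{\la(\delta)}$, with $H=0$ where $L(\delta)=0$. By Bayes' and Fubini's theorems, \eqref{Exact} holds for $\PP_0$-almost every $x$, and hence for a dense set of $x$. Along a sequence $x_k\to x$ from this set, the left side converges in $L^1$ and the right side converges pointwise. So \eqref{Exact} holds at $x$.

ii. Integrating \eqref{Exact} gives \eqref{One}. Conversely, a measure satisfying \eqref{One} is $\sigma$-finite, and the densities $e^{\la\cdot\f(x)}$ with respect to it form an exact experiment on $\Delta=\R^n$.
\end{proof}

We use the notation of Section \ref{S33}. For an extreme point $z$ and $\eps>0$, let
\[
B_\eps(z)=\{v:h_z(v)\le\eps\}.
\]
This is the Macbeath region of $(1+\eps)K$ at $z$, translated to the origin. These sets are compact symmetric convex neighborhoods of $0$, and they decrease to $\{0\}$ as $\eps\downarrow0$. Let $\|\cdot\|_{z,\eps}$ be the norm with unit ball $B_\eps(z)$.

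\begin{lemma}\label{Kernel}
For every extreme point $z$ and $\eps>0$, there is $\xi\in\R^n$ such that
\begin{equation}\label{Peak}
-\|y-z\|_{z,\eps}\le\xi\cdot(y-z)\le2-\frac{\|y-z\|_{z,\eps}}{n+1}\quad\text{for all }y\in K.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=(1+\eps)K-z$, so that $B_\eps(z)=G\cap(-G)$. The origin is interior to $G$. Also, $G$ contains no line, since $K$ has an extreme point. Hence the polar
\[
G^\circ=\{\eta:\eta\cdot v\le1\text{ for all }v\in G\}
\]
is compact and has nonempty interior. Let $\xi$ be its centroid. As $\xi\in G^\circ$, we have $|\xi\cdot v|\le1$ on $B_\eps(z)$, which gives the lower bound.

The Minkowski--Radon inequality for centroids \cite{BF} states that $\xi+(\xi-\eta)/n\in G^\circ$ for every $\eta\in G^\circ$. Take $v=y-z\in G$, and put $R=1+(n+1)(1-\xi\cdot v)\ge1$. Then
\[
-\eta\cdot v\le n-(n+1)\,\xi\cdot v\le R\quad\text{for all }\eta\in G^\circ.
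\]
By the bipolar theorem, $-v/R\in G$. Since also $v/R\in G$, we obtain $\|v\|_{z,\eps}\le R$. This gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{KA}]
i. Suppose that $z=\f(x_0)$ is extreme and $\mu(\Q_k)\to z$. Integrating the upper bound in \eqref{Peak} gives
\[
\limsup_k\E_{\Q_k}|\f(X)-z|\le2(n+1)\max_{v\in B_\eps(z)}|v|.
\]
The right side tends to zero with $\eps$.

Conversely, suppose that $z\pm v\in K$ with $v\ne0$. Choose finitely supported $\Q_k^\pm$ with $\mu(\Q_k^\pm)\to z\pm v$, and let $\Q_k$ be their average. Then $\mu(\Q_k)\to z$, but $\liminf_k\E_{\Q_k}|\f(X)-z|\ge|v|$.

ii. The subspace $\{0\}$ is extremal. Let $V$ and $W$ be extremal, and suppose that $\f_{V+W}(x)\pm v\in K_{V+W}$. Projecting onto $V$ and onto $W$ shows that $v$ is orthogonal to both, so $v=0$. Thus $V+W$ is extremal, and an extremal subspace of maximal dimension contains all the others.
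\end{proof}

\section{Proofs of results from Section \ref{S3}}

The main step is to show that the exponentials of Lemma \ref{Kernel} can be chosen with bounded overlap. The bound must hold at all points of $K$, including those that are not regular.

\begin{lemma}\label{Cover}
Let $C\ge2$, and let $E$ be a nonempty compact set of extreme points such that $h_z(2v)\le Ch_z(v)$ for all $z\in E$ and all $v$. For each $\eps>0$ there are finitely many points $z_i\in E$ and functions $g_i(y)=e^{\xi_i\cdot(y-z_i)}$ with the following properties.
\begin{enumerate}[nosep,label=(\arabic*)]
\item For every $z\in E$ there is an $i$ with $h_{z_i}(z-z_i)\le\eps$ and $g_i(z)\ge e^{-1}$.
\item We have $\sum_ig_i\le\Gamma$ on $K$, where $\Gamma$ depends only on $n$ and $C$.
\item For every $\eta>0$, $\ \sup_{y\in K}\sum_{i:\,|z_i-y|\ge\eta}g_i(y)\to0$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
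Write $\theta(z,y)=h_z(y-z)$. For $z,z'\in E$, we have $z\pm v/2=\frac12(z'\pm v)+\frac12(2z-z')$. Convexity of $p$ therefore gives
\begin{equation}\label{Move}
h_z(v/2)\le\tfrac12h_{z'}(v)+\tfrac12\theta(z,z').
\end{equation}
For any $y$, convexity of $h_z$, the doubling condition and \eqref{Move} with $v=4(z'-y)$ give
\begin{align*}
\theta(z,z')&\le\tfrac12h_z\big(2(y-z)\big)+\tfrac12h_z\big(2(z'-y)\big)\\
&\le\tfrac C2\,\theta(z,y)+\tfrac{C^2}4\,\theta(z',y)+\tfrac14\theta(z,z').
\end{align*}
It follows that
\begin{equation}\label{Engulf}
\theta(z,z')\le C^2\max\{\theta(z,y),\theta(z',y)\}.
\end{equation}

Choose $z_1,z_2,\ldots\in E$ with $\theta(z_i,z_j)>\eps$ for $i<j$, for as long as possible. The process stops, because $E$ is compact and $\theta(z,y)$ is at most a constant times $|z-y|$. Let $\xi_i$ be given by Lemma \ref{Kernel} at $z_i$, and write $\|\cdot\|_i=\|\cdot\|_{z_i,\eps}$. Maximality and the lower bound in \eqref{Peak} give (1).

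Fix $y\in K$ and $t\ge1$, and let $J=\{i:\theta(z_i,y)\le t\eps\}$. We claim that
\begin{equation}\label{Count}
|J|\le(1+4C^4t^2)^n.
\end{equation}
By convexity, $h_{z_i}(v)\le s\eps$ with $s\ge1$ implies $\|v\|_i\le s$. Fix $k\in J$. By \eqref{Engulf}, both $\theta(z_k,z_i)$ and $\theta(z_i,z_k)$ are at most $C^2t\eps$ for $i\in J$. In particular, $\|z_i-z_k\|_k\le C^2t$.

If $\|v\|_k\le1$, then \eqref{Move} gives $h_{z_i}(v/2)\le C^2t\eps$. Thus $\|\cdot\|_i\le2C^2t\,\|\cdot\|_k$ for $i\in J$. Since $\|z_j-z_i\|_i>1$ for $i<j$, the points indexed by $J$ are $(2C^2t)^{-1}$-separated in $\|\cdot\|_k$. They lie in a ball of radius $C^2t$ for that norm, so comparing volumes proves \eqref{Count}.

Let $q\ge0$ be an integer. If $\theta(z_i,y)>C^q\eps$, the doubling condition implies $\|y-z_i\|_i>2^q$. By \eqref{Peak} and \eqref{Count}, the indices with $C^q\eps<\theta(z_i,y)\le C^{q+1}\eps$ contribute at most
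\begin{equation}\label{Shell}
e^2(1+4C^{2q+6})^n\,e^{-2^q/(n+1)}
\end{equation}
to $\sum_ig_i(y)$. Those with $\theta(z_i,y)\le\eps$ contribute at most $e^2(1+4C^4)^n$. The terms \eqref{Shell} are summable in $q$, which proves (2).

Finally, compactness and extremality give
\begin{equation}\label{kappa}
\kappa(\eta)=\min\{h_z(v):z\in E,\ |v|=\eta\}>0.
\end{equation}
If $|z_i-y|\ge\eta$, then $\theta(z_i,y)\ge\kappa(\eta)$. For $\eps<\kappa(\eta)$, the sum in (3) is therefore bounded by the terms \eqref{Shell} with $C^{q+1}\ge\kappa(\eta)/\eps$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Sums}]
We may assume that $K$ has an extreme point, so it contains no line. For an integer $C\ge2$, let
\[
E_C=\{z\in\partial K:\ |z|\le C,\ h_z(2v)\le Ch_z(v)\text{ for all }v\}.
\]
This set is compact. Its points are extreme: if $h_z(v)=0$, then $z\pm2^kv\in K$ for all $k$, so $v=0$. Every regular extreme point lies in some $E_C$.

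Fix a nonempty $E=E_C$. Choose $\eta>0$ such that $r(z)/2\le r(y)\le2r(z)$ whenever $z\in E$, $y\in K$ and $|y-z|<\eta$. Apply Lemma \ref{Cover} with $\eps<\kappa(\eta)$ so small that the supremum in (3) is at most $\Gamma\inf_Kr/\max_Er$. Put
\[
g=\frac1{6\Gamma}\sum_ir(z_i)g_i.
\]
Split the sum according to whether $|z_i-y|<\eta$. This gives $g(y)\le(2\Gamma r(y)+\Gamma r(y))/(6\Gamma)$. Together with (1), we obtain
\begin{equation}\label{Step}
g\le\frac r2\ \text{ on }K,\qquad g\ge\frac r{12e\Gamma}\ \text{ on }E.
\end{equation}

The remainder $r-g$ is again continuous with positive infimum, so the step can be repeated. Repeat it along a sequence in which each nonempty $E_C$ occurs infinitely often. The remainders are positive and decreasing on $K$. Each time $E_C$ is used, the remainder on $E_C$ is multiplied by at most $1-(12e\Gamma)^{-1}$, a factor that depends only on $n$ and $C$. Hence the remainders tend to zero on every $E_C$. The sum of all the functions $g$ has the required properties.
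\end{proof}

\begin{proof}[Proof of Theorem \ref{Regular}]
We use the following properties of polynomially bounded o-minimal structures \cite{vdDM}. Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection. A bounded definable function of $\eps>0$ has a limit as $\eps\downarrow0$. If this limit is zero, the function is $O(\eps^\alpha)$ for some $\alpha>0$.

Fix an extreme point $z$, and write $B_\eps=B_\eps(z)$. Then $\max_{v\in B_\eps}|v|=O(\eps^\alpha)$ for some $\alpha>0$. Select definably a matrix $A(\eps)$ of maximal absolute determinant among those with all columns in $B_\eps$. Let $\mathbb B_1$ and $\mathbb B_\infty$ be the unit balls of the $\ell_1$ and $\ell_\infty$ norms. By convexity and Cramer's rule,
\begin{equation}\label{Frame}
A(\eps)\mathbb B_1\subset B_\eps\subset A(\eps)\mathbb B_\infty.
\end{equation}
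Since $B_{\eps/2}\subset B_\eps$, the matrix $G(\eps)=A(\eps)^{-1}A(\eps/2)$ has entries in $[-1,1]$. It therefore converges to a matrix $G$ as $\eps\downarrow0$.

We show that $G$ has spectral radius at most $2^{-\alpha}$, by the argument behind the Poincar\'e--Perron theorem (cf.\ \cite{Pituk}). Suppose not. Choose $s>2^{-\alpha}$ that is below the spectral radius and is not the modulus of an eigenvalue. There are a $G^\top$-invariant splitting $\R^n=W_+\oplus W_-$ with $W_+\ne\{0\}$, norms on the two summands, and $\gamma>0$, such that
\[
\|G^\top w\|\ge(s+\gamma)\|w\|\ \text{ on }W_+,\qquad\|G^\top w\|\le(s-\gamma)\|w\|\ \text{ on }W_-.
\]
Give $\R^n$ the norm $\max\{\|w_+\|,\|w_-\|\}$. If $\|M-G^\top\|\le\gamma$ and $\|w_-\|\le\|w_+\|$, then
\[
\|(Mw)_+\|\ge s\|w_+\|\ge\|(Mw)_-\|.
\]
Hence, for a fixed large $j$ and all $k>j$, the transpose of
\[
A(2^{-j})^{-1}A(2^{-k})=G(2^{-j})\cdots G(2^{1-k})
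\]
has norm at least $s^{k-j}$. This contradicts $A(2^{-k})=O(2^{-\alpha k})$.

We can therefore choose $q$ with $G^q\mathbb B_\infty\subset\frac14\mathbb B_1$. As $A(\eps)^{-1}A(2^{-q}\eps)\to G^q$, the inclusions \eqref{Frame} give $B_{2^{-q}\eps}\subset\frac12B_\eps$ for all small $\eps$. Taking $\eps=2^qh_z(v)$ shows that $h_z(2v)\le2^qh_z(v)$ near $v=0$. Outside a neighborhood of $0$, the function $h_z(v)$ lies between two positive multiples of $|v|$. So $z$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
i. Let $V$ be the span of the support of $\rho$. Then $\hat\rho=1$ on $\f_V(\X)$. Since $\hat\rho$ is convex and lower semicontinuous, $\hat\rho\le1$ on $K_V$. If $z=\f_V(x)$ and $z\pm v\in K_V$, then
\[
1\ge\frac{\hat\rho(z+v)+\hat\rho(z-v)}2=\int\cosh(\la\cdot v)\,e^{\la\cdot z}\rho(\D\la)\ge\hat\rho(z)=1.
\]
Thus $\la\cdot v=0$ on the support of $\rho$, and $v=0$. So $V$ is extremal and $V\subset V_\f$.

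In the same way, $\hat\rho\le1$ on $K_{V_\f}$. If $v$ is a recession direction of this set, then $\hat\rho$ is bounded on a half-line of direction $v$. This forces $\la\cdot v\le0$ on the support of $\rho$. The polar of the recession cone of a closed convex set is the closure of the cone of linear functions bounded above on it \cite[Corollary 14.2.1]{Rockafellar}. Hence the support lies in $\C_\f$.

ii. If $V_\f=\{0\}$, take for $\rho$ the unit mass at $0$. Otherwise replace $\f$ by its projection onto $V_\f$, which is tame. We may thus assume that all points of $Y$ are extreme in $K$. By Carath\'eodory's theorem $K$ is definable, so these points are regular by Theorem \ref{Regular}.

As $K$ contains no line, $\C_\f$ has nonempty interior $\Omega$. The function $S(\la)=\sup_{y\in K}\la\cdot y$ is finite and continuous on $\Omega$. Let
\[
\rho_0(\D\la)=c\,\mathbf 1_\Omega(\la)\,e^{-|\la|^2-S(\la)}\D\la,
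\]
with $c>0$ so small that $\hat\rho_0\le1/2$ on $K$. By dominated convergence, $\hat\rho_0$ is continuous on $K$. Apply Theorem \ref{Sums} to $r=1/\hat\rho_0-1\ge1$. It gives a discrete measure $\rho_1$ with $\hat\rho_1=r$ on $Y$. Then
\begin{equation}\label{rho}
\rho=\rho_0+\rho_0*\rho_1
\end{equation}
satisfies $\hat\rho=\hat\rho_0(1+r)=1$ on $Y$. It is absolutely continuous and dominates $\rho_0$. By part i it is supported in $\C_\f$, whose boundary is a null set. This proves ii. The last assertion of the theorem follows from Proposition \ref{KA}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Take $\rho$ from \eqref{rho}, where now $\Omega=\R^n$. Let the observation $\Lambda$ have law $e^{\la\cdot\f(x)}\rho(\D\la)$ in world $x$.

i. The map $\la\mapsto\mu(\Q_\la)$ is a diffeomorphism from $\R^n$ onto the interior of $K$ \cite[Chapter 9]{BN}. Take $\hat\mu=\mu(\Q_\Lambda)$. The posterior is then $\Q_\Lambda=\PP_{\hat\mu}$.

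ii. We have $\PP_N=\Q_{\Lambda_1+\dots+\Lambda_N}$. The density $\varrho$ of $\rho$ is bounded away from zero on compact sets. Fix a smooth compactly supported $\phi\ge0$, not identically zero, and consider the bounded statistics
\[
U=\phi(\Lambda)/\varrho(\Lambda),\qquad W=-\nabla\phi(\Lambda)/\varrho(\Lambda).
\]
Since $\f$ is bounded, $\E_xU\ge c>0$ for all $x$. Integration by parts gives $\E_xW=\f(x)\,\E_xU$. The estimator $\bar W/\max\{\bar U,c\}$, formed from the sample means, thus estimates $\f(x)$ with mean squared error $O(1/N)$, uniformly in $x$. The expectation in ii is twice the Bayes risk of the posterior mean of $\f$, and that risk is no larger than the Bayes risk of this estimator.
\end{proof}

\section{Proofs of results from Section \ref{S4}}

\begin{proof}[Proof of Theorem \ref{Dual}]
(a)$\Rightarrow$(c). Draw $X_0$ from $\PP_0$, and let $\Lambda_1,\Lambda_2,\dots$ be the multipliers of independent repetitions of the experiment. The map $y\mapsto e^{\la\cdot y}\rho(\D\la)$ is injective on the compact set $Y$, by (a) and \eqref{Exact}. It is continuous by Scheff\'e's lemma. Hence $\f(X_0)$ is almost surely a measurable function of the limit of the empirical distributions of the $\Lambda_i$. As in Doob's consistency theorem \cite{Doob}, martingale convergence gives
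\[
\Q_{\Lambda_1+\dots+\Lambda_N}(\T)\to\mathbf 1_\T(X_0)\quad\text{almost surely.}
\]
The limit equals one with positive probability.

(c)$\Rightarrow$(d). Suppose that some nonnegative function in $C(Y)$ is outside the closed convex cone generated by the exponentials. The Hahn--Banach theorem gives a signed measure on $Y$, with Jordan decomposition $\nu-\pi$ and $\pi\ne0$, such that
\[
\int e^{\la\cdot y}\pi(\D y)\le\int e^{\la\cdot y}\nu(\D y)\quad\text{for all }\la.
\]
Take a prior under which $\f$ has law proportional to $\nu+\pi$. Let $\T$ be the preimage of a Borel set that carries $\pi$ and is null for $\nu$. Then $\PP_0(\T)>0$ and $\Q_\la(\T)\le1/2$ for all $\la$, contrary to (c).

Consequently, for each strictly positive $r\in C(Y)$ there is a finite positive combination $g$ of exponentials with $r/4\le g\le3r/4$. Applying this repeatedly to the remainders proves (d).

(d)$\Rightarrow$(b). Use the construction \eqref{rho}, with (d) in place of Theorem \ref{Sums}.

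(b)$\Rightarrow$(a). If $y\ne y'$, then $e^{\la\cdot y}\ne e^{\la\cdot y'}$ for almost all $\la$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Plane}]
We verify (c). Let $\PP$ be the law of $\f$ under the prior, and regard $\T$ as a Borel subset of $Y$. All points of $Y$ are extreme in $K$.

Suppose first that $\T$ contains an atom $z$ of $\PP$. The functions $e^{\xi\cdot(y-z)}$ of Lemma \ref{Kernel} are bounded by $e^2$ and equal one at $z$. They tend to zero at every other point of $K$ as $\eps\to0$. Dominated convergence gives $\Q_\xi(\T)\to1$. This includes the case $n=1$, where $Y$ has two points.

Now let $n=2$, and suppose that $\T$ contains no atom. An extreme point that is not exposed is an endpoint of a maximal segment in the closed curve $\partial K$. There are only countably many such points. The density theorem for arbitrary intervals holds for every finite Borel measure on a line, and hence for arcs of $\partial K$. So there is an exposed point $z\in\T$ in the support of $\PP$ such that $\PP(I\setminus\T)/\PP(I)\to0$ when $I$ shrinks to $z$ through arcs containing $z$ in their interior.

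Let $\xi$ expose $z$, and put $I_u=\{y\in\partial K:\xi\cdot(z-y)\le u\}$. For small $u>0$ these sets are such arcs. Given $\eps>0$, choose $u_0>0$ with $\PP(I_u\setminus\T)\le\eps\PP(I_u)$ for $0<u\le u_0$. For $t>0$,
\[
\int_{\T^c}e^{t\xi\cdot(y-z)}\PP(\D y)=\int_0^\infty te^{-tu}\,\PP(I_u\setminus\T)\,\D u\le\eps\int e^{t\xi\cdot(y-z)}\PP(\D y)+e^{-tu_0}.
\]
The last integral is at least $e^{-tu_0/2}\PP(I_{u_0/2})>0$. Thus $\limsup_{t\to\infty}\Q_{t\xi}(\T^c)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Counter}]
Write points of the plane as $(w,s)$, and identify $x\in\R$ with $(x,0)$. The letters $c$ and $C$ denote positive absolute constants. For $j\ge1$, set
\[
M_j=2^{j^9},\qquad d_1=1,\qquad d_{j+1}=\frac{d_j}{8M_j},\qquad\beta_j=2^{-j^{12}},\qquad\alpha_j=\beta_jd_j.
\]
Then $d_j\le16^{1-j}$, $\log(1/d_j)=O(j^{10})$ and $\beta_{j+1}/\beta_j\le2^{-(j+1)^{11}}$.

\medskip\noindent\emph{Step 1: the Cantor set and its segments.}
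The only interval of level $1$ is $[0,1]$. An interval $I=[l_I,l_I+d_j]$ of level $j$ has $M_j$ children $J=[l_J,l_J+d_{j+1}]$, where
\[
l_J=l_I+(i-\tfrac12)\,d_j/M_j,\qquad i=1,\dots,M_j.
\]
Let $\T$ be the resulting Cantor set. Let $\pi$ be the probability measure on $\T$ that gives equal mass to intervals of the same level.

Define affine functions on the plane by
\[
b_j=1-2^js\quad(j\ge0),\qquad u_{[0,1]}=w,\qquad u_J=u_I-(l_J-l_I)b_j,
\]
where $J$ is a child of the level $j$ interval $I$. Then $u_I(w,0)=w-l_I$ and $b_j\le2b_{j-1}$. Every $u_I$ is $4$-Lipschitz, because $\sum_j2^jd_j<3$.

Let $a_I$ be the common zero of $u_I$ and $b_j$. Thus $a_{[0,1]}=(0,\frac12)$, and $a_J$ is the midpoint of $a_I$ and $l_J$. For $x\in\T\cap I$, let $S_j(x)$ be the segment from $a_I$ to $2x-a_I$. It lies in $\X$ and has length $O(2^{-j})$, and its endpoints are outside $\T$. For a function $F$, put
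\[
\Delta_jF(x)=F(a_I)+F(2x-a_I)-2F(x).
\]

For $I$ of level $j$, define three triangles:
\begin{align*}
R_I&=\{|s|\le2^{-j},\ 0\le u_I\le d_jb_j\},\\
U_I&=\{|s|\le2^{1-j},\ |u_I|\le2d_jb_{j-1}\},\\
W_I&=\{|s|\le2^{1-j},\ |u_I|\le4d_jb_{j-1}\}.
\end{align*}
If $J$ is the $i$th child of $I$, then on $W_J$,
\begin{equation}\label{Block}
(i-1)\,d_jb_j/M_j\le u_I\le i\,d_jb_j/M_j.
\end{equation}
For $x\in\T\cap J$, we have $u_J=(x-l_J)b_j$ on $S_j(x)$. Therefore
\begin{equation}\label{Nest}
S_j(x)\subset U_J\subset W_J\subset R_I\subset U_I.
\end{equation}

Let $I'\ne I$ be another interval of level $j$. We claim that, on $U_I$,
\begin{equation}\label{Side}
u_{I'}\ge2d_jb_{j-1}\ \text{ if }l_{I'}<l_I,\qquad u_{I'}\le-2d_jb_{j-1}\ \text{ if }l_{I'}>l_I.
\end{equation}
For siblings, this follows from $u_{I'}=u_I+(l_I-l_{I'})b_{j-1}$ and $|l_I-l_{I'}|\ge8d_j$. Otherwise, let $P'$ be the parent of $I'$. Induction and \eqref{Nest} give $u_{P'}\ge d_{j-1}b_{j-1}$ in the first case and $u_{P'}\le0$ in the second. Now \eqref{Side} follows from $4d_j\le l_{I'}-l_{P'}\le d_{j-1}-4d_j$.

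\medskip\noindent\emph{Step 2: convex functions at each level.}
For $I$ of level $j$, put
\[
\psi_I=\frac1{M_j}\sum_{i=1}^{M_j}\max\Big\{|u_I|,\ \frac{i\,d_j}{M_j}\,b_j\Big\},\qquad\psi_j=\sum_{I\text{ of level }j}\psi_I.
\]
The function $\psi_j$ is convex and $(4/d_j)$-Lipschitz. By \eqref{Side}, $\psi_j-\psi_I$ is affine on $U_I$. We record three consequences, for $x\in\T\cap J$ and $J$ a child of $I$.
\begin{enumerate}[label=(\Alph*)]
\item $\Delta_j\psi_j(x)=0$. Indeed, $\psi_I$ is affine on each half-line from $a_I$.
\item $\Delta_j\psi_{j+1}(x)\le8d_{j+1}$. Indeed, $S_j(x)\subset U_J$, and $0\le\psi_J\le4d_{j+1}$ on $U_J$.
\item $\psi_j$ is affine on the $(d_{j+1}/8)$-neighborhood of $R_J$, and its $w$-derivative there increases by $1/M_j$ from each child of $I$ to the next. To see this, note that \eqref{Block} gives both statements on $W_J$. On $R_J$ we have $b_j\ge\frac12$, so the $5$-Lipschitz function $4d_{j+1}b_j-|u_J|$ is at least $d_{j+1}$. Also $d_{j+1}/8\le2^{-j-1}$. Hence the neighborhood lies in $W_J$.
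\end{enumerate}

\noindent\emph{Step 3: the function $\Phi$.}
Let $\tilde\psi_j$ be the convolution of $\psi_j$ with a fixed smooth even probability density on the unit disc, rescaled to radius
\[
\eps_j=d_{j+1}^2\,\beta_{j+1}/\beta_j<d_{j+1}/8.
\]
Then $|\tilde\psi_j-\psi_j|\le4\eps_j/d_j$, and the derivatives of $\tilde\psi_j$ of order $m\ge1$ are $O_m(\eps_j^{1-m}/d_j)$. Since $\log(1/\eps_j)=O(j^{11})$, the sum $\Phi_0=\sum_j\beta_j\tilde\psi_j$ is a convex $C^\infty$ function.

For $k<j$, the segment $S_j(x)$ lies in $R_J$ for some $J$ of level $k+1$. Hence $\Delta_j\tilde\psi_k(x)=0$, by (C). We use (A) for $k=j$, (B) for $k=j+1$, and the Lipschitz bound for larger $k$. This gives
\[
\Delta_j\Phi_0(x)\le C\Big(\frac{\beta_j\eps_j}{d_j}+\beta_{j+1}d_{j+1}+\frac{\beta_{j+1}\eps_{j+1}}{d_{j+1}}+\sum_{k\ge j+2}\frac{\beta_k}{d_k}\Big)\le C'\alpha_{j+1},
\]
where we used $\beta_k/d_k\le\alpha_{j+1}2^{-k^{11}}d_k^{-2}$ in the last sum.

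To obtain strict convexity, fix $\chi\in C^\infty(\R)$ with $\chi''>0$ on $(0,1)$ and $\chi''=0$ elsewhere. Enumerate the affine functions $A_m$ with rational coefficients for which $\{0\le A_m\le1\}$ misses $\T$. Every nondegenerate segment is crossed by a line that misses $\T$. So on every such segment, some $A_m$ is nonconstant and takes a value in $(0,1)$.

For fixed $m$, we have $\Delta_j(\chi\circ A_m)=0$ on $\T$ for all large $j$, since the segments $S_j(x)$ shrink uniformly. We can therefore choose $\gamma_m>0$ so small that $\Phi=\Phi_0+\sum_m\gamma_m\,\chi\circ A_m$ is $C^\infty$ and satisfies
\begin{equation}\label{Flat}
0\le\Delta_j\Phi(x)\le C\alpha_{j+1}\quad\text{for all }j\ge1,\ x\in\T.
\end{equation}
This function is convex and is affine on no segment, so it is strictly convex. Proposition \ref{KA} now gives part i.

\medskip\noindent\emph{Step 4: a strong tilt concentrates within each interval.}
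Fix $\la\in\R^3$, and write $\ell=\la\cdot\f$ and $\tau_j=|\la_3|\alpha_j$. Let $I$ have level $j$, and let $\pi_I$ be $\pi$ conditioned on $I$. We claim that
\begin{equation}\label{Ratio}
\|e^\ell\|_{L^2(\pi_I)}\ge c\min\{M_j^{1/2},\tau_j^{1/4}\}\,\|e^\ell\|_{L^1(\pi_I)}.
\end{equation}

We may assume that $\la_3\ne0$. On $I$ the derivative $\ell'$ is monotone. By (C) and the convexity of the other terms of $\Phi$, it changes by at least $\omega=|\la_3|\beta_j/M_j$ between points of consecutive children. For an integer $q\ge1$, the interval where $|\ell'|<q\omega$ therefore meets at most $2q$ children.

The rest of $I$ consists of at most two intervals. In each of them, the set where $\ell$ lies in a given interval of unit length is an interval of length at most $1/(q\omega)$. It meets at most $2+M_j^2/(q\tau_j)$ children. Taking $q=\lceil M_j\tau_j^{-1/2}\rceil$, we obtain
\[
\sup_{t\in\R}\pi_I(t\le\ell<t+1)\le\zeta,\qquad\text{where }\zeta=C\big(M_j^{-1}+\tau_j^{-1/2}\big).
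\]
Add a constant to $\ell$ so that $\|e^\ell\|_{L^2(\pi_I)}=1$. By Markov's inequality,
\[
\|e^\ell\|_{L^1(\pi_I)}\le\sum_{k\in\mathbb Z}e^{k+1}\min\{\zeta,e^{-2k}\}\le C\sqrt\zeta.
\]
This proves \eqref{Ratio}.

\medskip\noindent\emph{Step 5: the prior.}
Let $\nu_j$ be the measure obtained by placing a unit mass at each endpoint of $S_j(x)$ and averaging over $x\sim\pi$. Put $\nu=\sum_jj^{-2}\nu_j$. This is a finite measure on $\X$ with $\nu(\T)=0$. The inequality of arithmetic and geometric means and \eqref{Flat} give
\begin{align}
\int e^\ell\,\D\nu_j&=\sum_{I\text{ of level }j}\pi(I)\Big(e^{\ell(a_I)}+\int e^{\ell(2x-a_I)}\pi_I(\D x)\Big)\notag\\
&\ge2e^{-C\tau_{j+1}}\sum_{I\text{ of level }j}\pi(I)\,\|e^\ell\|_{L^2(\pi_I)}.\label{AMGM}
\end{align}
Let $j\ge1$ be the least index with $\tau_{j+1}<(j+1)^8$. We show that $\int e^\ell\,\D\nu_j\ge cj^2\int e^\ell\,\D\pi$, by considering three cases.
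\begin{itemize}
\item If $j=1$, then $\tau_2<2^8$. The bound follows from \eqref{AMGM}, since the $L^2$ norm dominates the $L^1$ norm.
\item If $j\ge2$ and $\tau_j\le M_j^2$, then $\tau_j\ge j^8$ and $\tau_{j+1}\le M_j^2\beta_{j+1}/\beta_j\le1$. The bound follows from \eqref{Ratio} and \eqref{AMGM}.
\item If $j\ge2$ and $\tau_j>M_j^2$, the same two inequalities give the factor $c\,2^{j^9/2}e^{-C(j+1)^8}$. This is at least a constant times $j^2$.
\end{itemize}
Hence there is $c_0>0$ such that
\[
\int e^{\la\cdot\f}\,\D\nu\ge c_0\int e^{\la\cdot\f}\,\D\pi\quad\text{for all }\la\in\R^3.
\]
Let $\PP_0$ be proportional to the sum of $\pi$, $\nu/(c_0\eps)$ and planar Lebesgue measure on $\X$. It has full support, $\PP_0(\T)>0$, and $\Q_\la(\T)\le\eps$ for all $\la$. This proves part ii.

\medskip\noindent\emph{Step 6: exact experiments.}
Let $V$ be the span of the range of an exact experiment. It is extremal, by Theorem \ref{Main}.i. If $V=\R^3$, then condition (a) of Theorem \ref{Dual} holds, which contradicts part ii.

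If $\dim V=1$, then $\f_V(\X)$ is a nondegenerate interval. If $\dim V=2$, the direction normal to $V$ cannot be tangent to the graph of $\Phi$ at all interior points of $\X$, by strict convexity. So $\f_V$ has rank two at some interior point. In both cases $\f_V(\X)$ has nonempty interior in $V$, and $V$ is not extremal. Thus $V=\{0\}$, which proves part iii.
\end{proof}

\end{document}
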